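# Tight Limits on Step Size and Non-Monotonicity for Smooth Regret Matching⁺ Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth Optimistic Gradient Regret Matching⁺ (SOGRM⁺) is known to converge in games satisfying the weak Minty variational inequality (MVI), provided that the non-monotonicity $|\rho|$ and the step size $\eta$ are of order at most $1/D$. Here $D$ is the largest number of actions of a player. The guarantee for Optimistic Gradient has no such factor, and experiments suggest that SOGRM⁺ tolerates much larger steps.

We show that both factors $1/D$ are necessary for all sufficiently large $D$, in multi-player games whose smoothness and gradient bounds equal 1. First, we construct a zero-sum polymatrix game with a bounded number of players in which SOGRM⁺ and Smooth Predictive RM⁺ (SPRM⁺), suitably initialized, cycle for every $\eta\ge1/D$. Second, for each such $\eta$ and either algorithm, we give a monotone game in which the standard initialization leads into this cycle. Finally, we construct a single game satisfying the weak MVI with $\rho=-1/(2D)$ in which every constant step size fails. From the standard initialization, every iterate of both algorithms has tangent residual at least $10^{-3}$. The last two constructions use many auxiliary players. The weak MVI threshold of SOGRM⁺ is therefore $\Theta(1/D)$.

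## 1 Introduction

Regret Matching⁺ (RM⁺) variants are standard tools for learning a Nash equilibrium (NE), partly because they need little tuning. Their strategy is a normalized vector of accumulated regrets, so growth of this vector acts like a decrease of the step size.

The last-iterate theory of the smooth variants of Farina et al. (2023) does not reflect this robustness. Cai et al. (2023) prove convergence in zero-sum matrix games for step sizes $O(1/D)$. The paper introducing SOGRM⁺ (Anonymous, n.d.) covers monotone games and games satisfying the weak MVI, again with $\eta=O(1/D)$, and with $|\rho|=O(1/D)$. By comparison, Optimistic Gradient (OG), on which SOGRM⁺ is modeled, tolerates a constant $|\rho|$ (Cai & Zheng, 2023).

One might attribute the factor $D$ to the analysis, since it enters through a worst-case Lipschitz bound. Moreover, Anonymous (n.d., Section 6 and Appendix J) observes convergence of SOGRM⁺ at $\eta=1$ and $\eta=10$, where OG diverges, and argues that SOGRM⁺ permits large steps. This leads to the question:

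*Can some choice of step size, however large, remove the dependence on the number of actions from the guarantee of SOGRM⁺?*

**Table 1:** Guarantees and counterexamples for games with $L=P=1$ (see Section 2). The last row holds for all sufficiently large $D$, from the standard initialization, with no bound on the number of players.

| | Algorithm | Monotone games | Games with the weak MVI |
|---|---|---|---|
| Cai & Zheng (2023) | OG | succeeds if $\eta<\frac12$ | some $\eta$ succeeds if $\rho>-\frac1{12\sqrt3}$ |
| Anonymous (n.d.) | SPRM⁺ | succeeds if $\eta<\frac1{8\sqrt6D}$ | |
| Anonymous (n.d.) | SOGRM⁺ | succeeds if $\eta<\frac1{2\sqrt6D}$ | some $\eta$ succeeds if $\rho>-\frac1{36\sqrt2D}$ |
| This paper | SOGRM⁺, SPRM⁺ | each $\eta\ge\frac1D$ can fail | all $\eta>0$ fail in one game with $\rho=-\frac1{2D}$ |

**Contributions.** We answer the question negatively for all sufficiently large $D$.

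(i) We construct a zero-sum polymatrix game with $O(1)$ players in which SOGRM⁺ and SPRM⁺ have an exact cycle for every $\eta\ge1/D$ (Theorem 3.1).

(ii) For each such $\eta$, we add players to obtain a monotone game in which the standard initialization reaches the cycle (Theorem 4.1). The known step-size bounds are thus tight up to constants.

(iii) We construct one many-player game with $\rho=-1/(2D)$ in which no constant step size gives even one iterate of small residual from the standard initialization (Theorem 5.1). This determines the weak MVI threshold of SOGRM⁺ within a factor $18\sqrt2$ and separates it from that of OG by a factor $\Omega(D)$.

**Discussions.** (i) Counterexamples for Euclidean methods under the weak MVI appear in Pethick et al. (2022) and Gorbunov et al. (2023). We borrow their use of an expanding rotation against small steps, and the latter's split into small and large steps. For Euclidean methods, large steps are easy to defeat, and defeating all steps requires constant $|\rho|$.

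(ii) Cai et al. (2023) report numerical non-convergence of non-smooth RM⁺ variants. Nguyen et al. (2026) prove that alternating Predictive RM⁺ has an exact cycle in a matrix game with repeated actions, a device we also use. Those algorithms have no step size, so these results do not locate a threshold.

(iii) Li & Huang (2026) show, for a scale-invariant extra-gradient variant, that fixed points with too large an effective step size are unstable. They also prove that this variant converges in every zero-sum matrix game. Local instability therefore does not suffice for our purpose.

**Technical Novelty.** The obstacle to a lower bound is that an oscillation usually enlarges the accumulated regrets until the effective step size becomes safe. We show that this mechanism can stall. Oscillations of period above six shrink the accumulated regrets, and faster ones enlarge them. We drive a player at a period slightly above six. The normalization creates a second harmonic, and at one amplitude the two effects cancel exactly. Time-shifted copies of this player then supply one another's losses. To handle all large steps in one game, we add players who measure $\eta$ and steer the others into the matching cycle.

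## 2 Preliminaries

### 2.1 Smooth Games and Tangent Residual

**Smooth games.** Each of finitely many players chooses $x_i$ in a simplex $\mathcal X_i$ with at most $D$ actions. Her utility $u_i$ is concave in $x_i$, and her loss is $\ell_i^x=-\nabla_{x_i}u_i(x)$. We assume $\|\ell^x-\ell^{x'}\|_2\le L\|x-x'\|_2$ and $\|\ell_i^x\|_1\le P$. A game is *normalized* if these bounds hold with $L=P=1$.

**Monotonicity and the weak MVI.** A game is monotone if $\langle\ell^x-\ell^{x'},x-x'\rangle\ge0$ for all $x,x'$. Let $\mathcal N(x)$ be the normal cone of $\prod_i\mathcal X_i$ at $x$. The weak MVI with parameter $\rho\le0$ requires an NE $x^*$ such that

$$\langle\ell^x+\zeta,x-x^*\rangle\ge\rho\|\ell^x+\zeta\|_2^2\qquad\text{for all }x\text{ and all }\zeta\in\mathcal N(x).$$

It holds for every $\rho\le0$ if the MVI holds, that is, if $\langle\ell^x,x-x^*\rangle\ge0$ for all $x$.

**Tangent residual.** Let $r^{tan}(x)=\min_{\zeta\in\mathcal N(x)}\|\ell^x+\zeta\|_2$. Its square is a sum over players. A fully mixed player contributes the squared distance from $\ell_i^x$ to the multiples of $\mathbf 1$. Since a simplex has diameter $\sqrt2$,

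$$\langle\ell_i^x,x_i-x_i'\rangle\le\sqrt2\,r^{tan}(x)\qquad\text{for all }x_i'\in\mathcal X_i.\tag{1}$$

**Disjoint unions.** Playing games side by side, with disjoint sets of players, preserves normalization and the weak MVI with a common $\rho$. The residual of the union is at least that of each part.

### 2.2 Smooth Regret Matching⁺ Variants

**Update rules.** We omit the player index. Let $\Pi$ be the Euclidean projection onto $\{y\ge0:\langle\mathbf 1,y\rangle\ge1\}$. Explicitly, $\Pi(y)=[y+\alpha\mathbf 1]_+$ for the least $\alpha\ge0$ that makes this vector feasible.

In round $t$, the player uses $x^t=z^t/\|z^t\|_1$, receives the loss $\ell^t$, and forms $F^t=\langle\ell^t,x^t\rangle\mathbf 1-\ell^t$. For $t\ge1$,

$$z^t=\Pi(\theta^t+\eta F^{t-1}),\qquad
\theta^{t+1}=\begin{cases}z^t+\eta(F^t-F^{t-1})&(\text{SOGRM}^+),\\ \Pi(\theta^t+\eta F^t)&(\text{SPRM}^+).\end{cases}\tag{2}$$

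Our $z^t$ and $x^t$ are $\theta^{t+1/2}$ and $x^{t+1/2}$ in Anonymous (n.d.). All players use the same algorithm and the same constant $\eta$. The *standard initialization* sets $\theta^1$ and $z^0$ to the uniform strategy.

**Known guarantees.** Let $L_u=\sqrt{2P^2+4L^2}$. Under the weak MVI, SOGRM⁺ satisfies $r^{tan}(x^t)\to0$ whenever

$$\tfrac12+\tfrac{2\rho}{\eta}-2\eta^2D^2L_u^2>0,$$

and such an $\eta$ exists if $\rho>-1/(12\sqrt3DL_u)$ (Anonymous, n.d., Theorem 5.1 and Appendix D). For OG, if $\rho>-1/(12\sqrt3L)$, a suitable step size makes the best residual up to round $t$ equal to $O(1/\sqrt t)$ (Cai & Zheng, 2023).

## 3 Our Cycle

**Theorem 3.1.** *There are absolute constants $n$ and $D_0$ with the following property. For each $D\ge D_0$, there is a normalized zero-sum polymatrix game with $n$ players and $D$ actions per player such that, for every $\eta\ge1/D$, some initialization makes SOGRM⁺ and SPRM⁺ periodic, with $r^{tan}(x^t)\ge1/2$ for all $t$.*

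When no projection is active, both algorithms reduce to

$$z^t=\theta^t+\eta F^{t-1},\qquad\theta^{t+1}=\theta^t+\eta F^t.\tag{3}$$

Since $F^t\perp z^t$, the quantity $\|\theta^t\|_2^2$ changes by $\eta^2(\|F^t\|_2^2-2\langle F^t,F^{t-1}\rangle)$. For an oscillation of frequency $\omega$, the mean change has the sign of $1-2\cos\omega$. We therefore work just below $\omega=\pi/3$.

For $n\equiv1\pmod 6$, let $\omega=\frac\pi3(1-\frac1n)$, so that $n\omega\in2\pi\mathbb Z$. Given $a>0$ and $\varepsilon\ge0$, let $\gamma_t=\frac{a}{0.9}\sin\omega t$. Starting from $U_1=0.1$, $V_1=0.9$ and $f_0=0$, define

$$\begin{aligned}
&u_t=U_t+f_{t-1},&&v_t=V_t+\varepsilon(f_{t-1}-\gamma_{t-1}),&&p_t=\frac{v_t}{u_t+v_t},\\
&f_t=\gamma_tp_t,&&U_{t+1}=U_t+f_t,&&V_{t+1}=V_t+\varepsilon(f_t-\gamma_t).
\end{aligned}\tag{4}$$

The proof of Theorem 3.1 rests on the following lemma, proved in Appendix A.

**Lemma 3.2.** *There are $n\ge20000$ and $\varepsilon_0>0$ such that, for each $\varepsilon\le\varepsilon_0$, some $a$ with $1\le na^2\le2$ has the following properties.*

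1. *The sequences in Eq. (4) are $n$-periodic.*
2. *$U_t,u_t$ are within $0.01$ of $0.1$, and $V_t,v_t,p_t$ are within $0.01$ of $0.9$.*
3. *$\sum_{t=1}^np_t\sin\omega t=0$, and $\Gamma:=\frac2n\sum_{t=1}^np_t\cos\omega t$ lies in $[1.5a,1.6a]$.*

*Proof of Theorem 3.1.* Let $m=D-1$. Take $D_0\ge36$ large enough that Lemma 3.2 applies with $\varepsilon=1/m$.

**Phase 1: one player.** Suppose a player receives the loss $g_te_1$, where $g_t=\frac45\Gamma\sin\omega t$. If she plays action 1 with probability $p$, then $F^t$ equals $g_t(p-1)$ on action 1 and $g_tp$ on each of the other $m$ actions. Put

$$\sigma=0.72\,\eta m\,\Gamma/a\ \ge\ 1.08\,m/D\ \ge\ 1.05,\tag{5}$$

so that $\eta mg_t=\sigma\gamma_t$. By Eq. (4), the vectors

$$\theta^t=\sigma\Big(V_t,\frac{U_t}m,\dots,\frac{U_t}m\Big),\qquad z^t=\sigma\Big(v_t,\frac{u_t}m,\dots,\frac{u_t}m\Big)$$

satisfy Eq. (3). They are positive, and their coordinate sums are at least $0.98\sigma>1$. Hence they form a periodic trajectory of both algorithms. We call its state in round $t$ *position $t$*, with $t$ taken modulo $n$.

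**Phase 2: closing the loop.** The *ring game* has players $j=0,\dots,n-1$ and utilities

$$u_j(x)=-x_{j,1}\sum_kA_{jk}x_{k,1},\qquad A_{jk}=\frac8{5n}\sin\omega(j-k).$$

The matrix $A$ is skew-symmetric, so this is a zero-sum polymatrix game. We have $A=\frac45(sc^{\top}-cs^{\top})$ for the orthonormal vectors $s=\sqrt{2/n}\,(\sin\omega j)_j$ and $c=\sqrt{2/n}\,(\cos\omega j)_j$. Thus $\|A\|_2=\frac45$ and $A\mathbf 1=0$. Each loss has $\ell_1$ norm $|\sum_kA_{jk}(x_{k,1}-\frac12)|\le\frac45$, so the game is normalized.

Suppose each player $k$ is at position $t+k$. By Lemma 3.2(3), the loss of player $j$ on action 1 is

$$\frac8{5n}\sum_{i=1}^np_i\sin\omega(t+j-i)=\frac45\Gamma\sin\omega(t+j)=g_{t+j}.$$

This is the loss prescribed at her position. Initialize $z_j^0$ from position $j$ and $\theta_j^1$ from position $j+1$. By induction, player $j$ is at position $t+j$ in every round $t$. All players are fully mixed, so

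$$r^{tan}(x^t)^2=\Big(1-\frac1D\Big)\sum_jg_{t+j}^2=\Big(1-\frac1D\Big)\frac{16}{25}\cdot\frac{n\Gamma^2}2\ge0.72\Big(1-\frac1D\Big)\ge\frac14.\qquad\square$$

## 4 Application of Our Cycle: Monotone Games with the Standard Initialization

**Theorem 4.1.** *Let $D\ge D_0$ and $\eta\ge1/D$, and fix SOGRM⁺ or SPRM⁺. There is a normalized monotone game with at most $D$ actions per player in which the standard initialization gives $r^{tan}(x^t)\ge1/2$ for all $t$.*

We use two lemmas, proved in Appendices B and C. The first steers the ring players into the cycle. The second describes the auxiliary players that will deliver the steering losses.

**Lemma 4.2.** *Fix $D\ge D_0$ and one of the two algorithms. There are $T\ge3$ and Lipschitz maps $I_{j,t}:[0,1]\to\mathbb R^D$, for $0\le j<n$ and $0\le t\le T$, with $\|I_{j,t}\|_1\le0.1$ and $I_{j,t}=0$ for $t\le2$, such that the following holds for every $\eta\ge1/D$.*

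*Let $\lambda=1/(\eta D)$. Suppose player $j$ starts from the standard initialization, receives the loss $I_{j,t}(\lambda)$ in rounds $t\le T$, and plays the ring game afterwards. Then the players follow the cycle of Theorem 3.1 from round $T+1$ on. At the profiles of rounds $t\le T$, each player's ring-game loss has $\ell_1$ norm at most $0.1$.*

**Lemma 4.3.** *Suppose a two-action player runs either algorithm from the standard initialization and receives losses $(0,c_t)$ with $0\le c_{t-1}\le2c_t$. Then $d_t=x_1^t-x_2^t$ is nondecreasing, $d_0=0$, and*

$$d_t=\min\Big\{1,\ \eta\Big(c_{t-1}+\sum_{k=1}^{t-1}c_k\Big)\Big\}\qquad(t\ge1).$$

*Proof of Theorem 4.1.* Consider the trajectory in Lemma 4.2. For $t\le T$, let $b_{j,t}$ be $I_{j,t}(\lambda)$ minus the ring-game loss of player $j$ at the profile of round $t$. Then $\|b_{j,t}\|_1\le0.2$.

Fix $0<\beta\le0.1$ with $2\eta\beta(T+2)<1$. Consider a two-action player with loss $(0,\beta(1+y))$, where $y$ is her probability of action 2. By Lemma 4.3, her trajectory satisfies $y_0>\dots>y_{T+1}>0$, and $y_t\le y_{T+1}$ afterwards. Choose a smooth map $\Psi=(\Psi_j)_j$ on $[0,1]$ such that:

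- $\|\Psi_j\|_1\le0.2$ everywhere;
- $\Psi_j=b_{j,t}$ near $y_t$, for each $t\le T$;
- $\Psi=0$ near $[0,y_{T+1}]$.

Add $N$ two-action *clock* players to the ring game. Write $y^{(i)}$ for their probabilities of action 2, $\bar y$ for the average of these, and $x_R$ for the profile of the ring players. Subtract $\langle\Psi_j(\bar y),x_j\rangle$ from the utility of ring player $j$. Give clock player $i$ the utility

$$-\beta\big(y^{(i)}+\tfrac12(y^{(i)})^2\big)+\langle\Psi(\bar y),x_R\rangle.$$

In the symmetric part of the Jacobian of $\ell$, the ring block vanishes and the ring–clock blocks cancel. What remains is $\beta I-N^{-2}\langle\Psi''(\bar y),x_R\rangle\mathbf 1\mathbf 1^{\top}$ in the variables $y^{(i)}$. This matrix is positive semidefinite for large $N$. The game is then monotone, and each utility is concave in its player's own strategy. Also $L\le\frac45+\beta+O(N^{-1/2})\le1$. Ring losses have $\ell_1$ norm at most $1$, and clock losses at most $2\beta+O(1/N)\le1$.

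Since $\Psi'(y_t)=0$ for all $t$, induction shows that every clock player follows $y_t$ and that the ring players receive the losses of Lemma 4.2. For $t>T$, the ring players give residual at least $1/2$. For $t\le T$, the clock players are fully mixed and give residual at least $\beta\sqrt{N/2}$, which exceeds $1/2$ for large $N$. $\square$

## 5 Our Game: Every Step Size Fails

The game in Theorem 4.1 depends on $\eta$, so it leaves open whether a step size tuned to the game could succeed. We now exclude this at $\rho=-1/(2D)$.

**Theorem 5.1.** *For every sufficiently large $D$, there is a normalized game with at most $D$ actions per player that satisfies the weak MVI with $\rho=-1/(2D)$ and has the following property. For every $\eta>0$, both SOGRM⁺ and SPRM⁺, started from the standard initialization, satisfy $r^{tan}(x^t)\ge10^{-3}$ for all $t$.*

Small step sizes are handled by the next theorem, proved in Appendix D.

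**Theorem 5.2.** *For every sufficiently small $\varrho>0$, there is a normalized three-player polymatrix game with at most three actions per player that satisfies the weak MVI with $\rho=-\varrho$ and has the following property. For every $0<\eta\le2\varrho$, both algorithms, started from the standard initialization, satisfy $r^{tan}(x^t)\ge10^{-3}$ for all $t$.*

*Proof of Theorem 5.1.* For each algorithm, we construct a normalized game satisfying the MVI in which the residual is always at least $1/2$, for every $\eta\ge1/D$. The disjoint union of these two games with the game of Theorem 5.2, for $\varrho=1/(2D)$, then proves the theorem.

**The game.** Fix an algorithm, and take $T$ and $I_{j,t}$ from Lemma 4.2. Besides the ring players, we use groups $C_0,\dots,C_T$ of two-action players and a group $M$ of three-action players. Their sizes are chosen at the end. No player's loss will depend on her own strategy, so the utilities $-\langle\ell_i^x,x_i\rangle$ realize these losses.

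Let $\bar d_k$ be the average of $x_{i,1}-x_{i,2}$ over $C_k$. Define $a_{-1}=1$ and

$$a_k=\min\{1,[D\bar d_k]_+\},\qquad\chi_k=a_0\cdots a_{k-1}(1-a_k),\qquad\chi_\infty=a_0\cdots a_T.$$

The weights $\chi_0,\dots,\chi_T,\chi_\infty$ are nonnegative and sum to 1. The losses are:

- $(0,a_{k-1})$ for each member of $C_k$;
- $\chi_1\cdot(-\frac12,0,\frac12)$ for each member of $M$;
- $\sum_{k=0}^T\chi_kI_{j,k}(\Lambda(\bar x_M))+\chi_\infty\ell_j^{\rm ring}(x)$ for ring player $j$.

Here $\ell_j^{\rm ring}$ is the ring-game loss, $\bar x_M$ is the average strategy in $M$, and $\Lambda$ is a Lipschitz function into $[0,1]$, defined next.

**The trajectory.** Let $\eta\ge1/D$. By Lemma 4.3 and induction on $k$, the group $C_k$ stays uniform through round $k$ and has $\bar d_k\ge1/D$ afterwards. Hence $\chi_k(x^t)$ is the indicator of $t=k$, and $\chi_\infty(x^t)$ is the indicator of $t>T$.

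A member of $M$ therefore receives a nonzero loss only in round 1. By Eq. (2), for $t\ge3$ she has $z^t=(\frac13+\frac\eta2,\frac13,q)$. Here $q=[\frac13-\eta]_++\frac\eta2$ for SOGRM⁺, and $q=[\frac13-\frac\eta2]_+$ for SPRM⁺. Her strategy satisfies $x_1\ge\frac13$ and

$$\mu:=\frac{x_2}{x_1}=\frac2{2+3\eta}\le\frac{2D}{2D+3},\qquad\frac1{\eta D}=\frac{3\mu}{2D(1-\mu)}.$$

The last expression is Lipschitz on the set of strategies with $x_1\ge\frac13$ and $\mu\le\frac{2D}{2D+3}$. Let $\Lambda$ be a Lipschitz extension of it to the simplex, with values in $[0,1]$. This function does not depend on $\eta$.

Since $I_{j,t}=0$ for $t\le2$, the ring players receive exactly the losses of Lemma 4.2. For $t>T$, they give residual at least $1/2$. For $t\le T$, each member of $C_t$ is uniform and has loss $(0,1)$, which gives residual at least $1/\sqrt2$.

**The MVI.** Let $x^*$ make the ring players uniform and put all other players on action 1. This is an NE. We bound the terms of $\langle\ell^x,x-x^*\rangle$.

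The auxiliary players contribute nonnegative terms. The terms containing $\chi_\infty$ sum to zero, because $A$ is skew-symmetric and $A\mathbf 1=0$. The ring terms containing $\chi_k$ sum to at least $-n\chi_k/10$. If $\chi_k>0$, then $\bar d_k<1/D$, so $C_k$ contributes

$$a_{k-1}|C_k|\frac{1-\bar d_k}2\ge\frac{\chi_k|C_k|}4.$$

The MVI thus holds as soon as every $|C_k|\ge n$.

**Normalization.** Every loss has $\ell_1$ norm at most 1. As a function of the ring strategies, $\ell$ is $\frac45$-Lipschitz. Each auxiliary group $G$ affects $\ell$ only through its average strategy. So $\ell$ is $K_G/\sqrt{|G|}$-Lipschitz in the strategies of $G$, where $K_G$ depends only on the functions fixed above and on the number of players that $G$ affects.

The group $M$ affects only the ring players. The group $C_k$ affects only the ring players, $M$, and $C_{k+1}$. We can therefore choose the sizes in the order $M,C_T,\dots,C_0$, each at least $n$, so that $K_G/\sqrt{|G|}\le\frac1{5(T+2)}$. Summing gives $L\le1$. $\square$

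Let $\varrho^*(D)$ be the supremum of the $\varrho$ with the following property. In every normalized game with at most $D$ actions per player that satisfies the weak MVI with $\rho=-\varrho$, some step size makes SOGRM⁺ achieve $r^{tan}(x^t)\to0$ from the standard initialization. Theorem 5.1 and the guarantee in Section 2.2, with $L_u=\sqrt6$, give the following.

**Corollary 5.3.** *For all sufficiently large $D$,*

$$\frac1{36\sqrt2\,D}\le\varrho^*(D)\le\frac1{2D}.$$

Since $\frac1{2D}<\frac1{12\sqrt3}$ for $D\ge11$, OG attains best-iterate residual $O(1/\sqrt t)$ in the game of Theorem 5.1.

## 6 Conclusions

The factor $1/D$ is necessary in the step-size bounds of SOGRM⁺ and SPRM⁺ for monotone games, and in the weak MVI threshold of SOGRM⁺. Although these algorithms can be rewritten as mirror descent, they do not inherit the dimension-free threshold of OG.

Our results concern a constant step size shared by all players, and they do not cover Smooth Extra-gradient RM⁺. We do not claim that the cycles are attracting, so the results are compatible with the reported behavior on random games. It remains open whether the same bounds are tight for two players.

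## References

Anonymous. Last-iterate convergence of smooth Regret Matching⁺ variants in learning Nash equilibria. Manuscript under double-blind review, n.d.

Y. Cai and W. Zheng. Accelerated single-call methods for constrained min-max optimization. *ICLR*, 2023.

Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. Last-iterate convergence properties of regret-matching algorithms in games. arXiv:2311.00676, 2023.

G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, and H. Luo. Regret Matching⁺: (In)stability and fast convergence in games. arXiv:2305.14709, 2023.

E. Gorbunov, A. Taylor, S. Horváth, and G. Gidel. Convergence of proximal point and extragradient-based methods beyond monotonicity: the case of negative comonotonicity. *ICML*, 2023.

B. Li and L. Huang. Why last-iterate scale-invariant regret matching converges linearly? arXiv:2609.38162, 2026.

A. D. Nguyen, I. Anagnostides, B. H. Zhang, and T. Sandholm. On the convergence of alternating regret matching algorithms. arXiv:2611.02521, 2026.

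T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, and V. Cevher. Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems. *ICLR*, 2022.

## A Proof of Lemma 3.2

We first take $\varepsilon=0$, $n$ large, and $1\le na^2\le2$. All implied constants are absolute. Note that $\delta:=\frac\pi3-\omega=\frac\pi{3n}=O(a^2)$.

Write $S_t=U_t+0.9$, $r_t=S_t+f_{t-1}$ and $b_t=a\sin\omega t$. Then $S_1=r_1=1$, $f_t=b_t/r_t$ and $S_{t+1}=S_t+f_t$. Hence $S_{t+1}^2-S_t^2=2b_t+f_t^2-2f_tf_{t-1}$, and

$$S_t^2=1+2\sum_{k=1}^{t-1}b_k+Q_t,\qquad Q_t:=\sum_{k=1}^{t-1}(f_k^2-2f_kf_{k-1}).\tag{6}$$

**Expansion over one period.** We show by induction that $r_t\in[\frac12,2]$ for $t\le n+1$. Assume this for all earlier indices. Then $f_k=O(a)$ for $k<t$, so $S_t$ and $r_t$ are both $r_{t-1}+O(a)$. In particular, $r_t\ge\frac14$ and $r_t^2=S_t^2+2b_{t-1}+O(a^2)$. Moreover,

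$$\sum_{k=1}^{t-1}b_k+b_{t-1}=a\,\frac{\cos\frac\omega2-\cos(\omega t-\frac\omega2)}{2\sin\frac\omega2}+a\sin(\omega t-\omega)=B_t+O(a^3),$$

where $B_t=a(\frac{\sqrt3}2-\sqrt3\cos\omega t)$. With Eq. (6), this gives $r_t^2=1+2B_t+Q_t+O(a^2)$. Therefore

$$r_t=1+B_t+O(a^2+|Q_t|),\qquad f_t=\phi_t+O(a^3+a|Q_t|),\tag{7}$$

where

$$\phi_t=b_t(1-B_t)=A_1\sin\omega t+A_2\sin2\omega t,\qquad A_1=a-\tfrac{\sqrt3}2a^2,\quad A_2=\tfrac{\sqrt3}2a^2.$$

The sequence $\phi_k^2-2\phi_k\phi_{k-1}$ has constant term

$$\bar q=\frac{1-2\cos\omega}2A_1^2+\frac{1-2\cos2\omega}2A_2^2=-\frac{\sqrt3}2\delta a^2+\frac34a^4+O(a^5).$$

Its other terms have amplitude $O(a^2)$ and frequencies $\omega,2\omega,3\omega,4\omega$. These frequencies are bounded away from $2\pi\mathbb Z$, so those terms have partial sums $O(a^2)$. Also $n\bar q=O(a^2)$. Applying Eq. (7) at the indices $k<t$ gives

$$|Q_t|\le Ca^2\Big(1+\sum_{k<t}|Q_k|\Big)$$

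for an absolute constant $C$. The same inequality holds at all earlier indices, so $|Q_t|\le Ca^2(1+Ca^2)^n=O(a^2)$. Thus $r_t=1+O(a)$, which closes the induction. We have also shown that $\xi_t:=f_t-\phi_t=O(a^3)$.

**The drift changes sign.** Both $f$ and $\phi$ vanish at $0$ and $n$. So $Q_{n+1}$ is a cyclic quadratic form in $f_1,\dots,f_n$, and

$$Q_{n+1}=n\bar q+2\sum_{t=1}^n\xi_t(\phi_t-\phi_{t-1}-\phi_{t+1})+O(na^6).$$

Here

$$\phi_t-\phi_{t-1}-\phi_{t+1}=(1-2\cos\omega)A_1\sin\omega t+(1-2\cos2\omega)A_2\sin2\omega t=O(a^2).$$

Since $\sum_{t=1}^nb_t=0$, Eq. (6) yields

$$S_{n+1}^2-1=a^2\Big(\frac34na^2-\frac\pi{2\sqrt3}+O(a)\Big).$$

We have $\frac34<\frac\pi{2\sqrt3}<\frac32$ and $S_{n+1}>0$. For large $n$, the difference $U_{n+1}-U_1=S_{n+1}-1$ is therefore negative at $na^2=1$ and positive at $na^2=2$.

Next, $p_t=0.9/r_t=0.9(1-B_t)+O(a^2)$. Hence $\Gamma=0.9\sqrt3\,a+O(a^2)$, where $0.9\sqrt3\approx1.559$. Fix $n\ge20000$ so large that the two signs hold, and that the bounds in item 2 and the bounds on $\Gamma$ hold strictly for $t\le n+1$ and all $a$ with $1\le na^2\le2$.

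**Positive $\varepsilon$.** For this $n$, the finitely many quantities involved are continuous in $(a,\varepsilon)$. By compactness, all these strict inequalities persist for $\varepsilon\le\varepsilon_0$. The intermediate value theorem then gives an $a$ with $U_{n+1}=U_1$, that is, $\sum_{t=1}^nf_t=0$. This is the identity $\sum_tp_t\sin\omega t=0$. Since $\sum_{t=1}^n\gamma_t=0$, it also gives $V_{n+1}=V_1$. Finally, $f_n=0=f_0$ and $\gamma$ is $n$-periodic, so the recursion repeats. $\square$

## B Proof of Lemma 4.2

Multiply all vectors $\theta^t$ and $z^t$ by $\lambda\in(0,1]$. The strategies do not change. The step size becomes $1/D$, the feasible set becomes $\{y\ge0:\langle\mathbf 1,y\rangle\ge\lambda\}$, and the initial vector becomes $\frac\lambda D\mathbf 1$.

Say that a player *rests at* a feasible vector $\vartheta$ in round $t$ if her rescaled $\theta^t$ equals $\vartheta$ and $F^{t-1}=0$. Zero losses keep her at rest. Position 1 of the cycle is rest at

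$$\bar\vartheta=\lambda\sigma\,(0.9,\ 0.1/m,\dots,0.1/m).$$

By Eq. (5) and Lemma 3.2(3), $\lambda\sigma$ is independent of $\eta$ and lies in $[1.05,1.16]$.

**Pushes and turns.** For $h\perp\vartheta$, a *push by $h$* gives a player resting at $\vartheta$ the loss $-Dh$ for one round and the loss $0$ for the next. In the first round, $F^t=Dh$. If $\vartheta+2h$ is feasible, then so is $\vartheta+h$, and Eq. (2) leaves the player at rest at $\vartheta+h$.

All our vectors lie in the plane spanned by $e_1$ and $\mathbf 1$. Let $J$ be the rotation of this plane by a right angle. A *turn by $\psi$* is the push by $(\tan\psi)J\vartheta$. It rotates $\vartheta$ by $\psi$ and divides its length by $\cos\psi$.

Rounds $0,1,2$ have zero losses. We then apply Steps 1–4 to all players alike, where $K$ is a large integer independent of $\lambda$.

**Step 1.** Push by $h=\iota(-m,1,\dots,1)$, where $\iota=1/(20D^2)$. The loss has $\ell_1$ norm at most $0.1$. This push may activate the projection, but since $\langle\mathbf 1,h\rangle=0$, the projection only takes positive parts. SOGRM⁺ comes to rest at $[\vartheta+2h]_+-h$, and SPRM⁺ at $[\vartheta+h]_+$. In either case the result is feasible and Lipschitz in $\lambda$. Its length lies between $\iota$ and $2/\sqrt D\le\frac12$.

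**Step 2.** Make $K$ equal turns that end in the direction of $\mathbf 1$. Their angle is Lipschitz in $\lambda$, and the length grows by a factor $1+O(1/K)$.

**Step 3.** Make $K$ pairs of turns, by $\psi$ and then by $-\psi$. The direction is unchanged, and the length grows by the factor $R=(\cos\psi)^{-2K}$.

**Step 4.** Make $K$ equal turns that end in the direction of $\bar\vartheta$. The length again grows by a factor $1+O(1/K)$.

Choose $R=R(\lambda)$ so that Step 4 ends exactly at $\bar\vartheta$. This function is Lipschitz. Since $0.9\le\|\bar\vartheta\|_2\le2$, it lies in $[\frac32,\frac2\iota]$ for large $K$. Hence $\psi=\arccos(R^{-1/(2K)})$ is Lipschitz in $\lambda$ for each such $K$. As $K\to\infty$, all turning angles tend to zero uniformly in $\lambda$, while all lengths stay at most 2. For large $K$, every loss therefore has $\ell_1$ norm at most $0.1$.

**Feasibility.** In Steps 2 and 3, each turn either starts in the direction of $\mathbf 1$ or turns toward it. So $\langle\mathbf 1,h\rangle\ge0$, and the sum constraint holds. The direction of $\vartheta+2h$ lies between those of $\vartheta$ and $\mathbf 1$, or within twice the turning angle of $\mathbf 1$. For large $K$, this vector is nonnegative.

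For Step 4, consider the arc of radius $\|\bar\vartheta\|_2$ from the direction of $\mathbf 1$ to $\bar\vartheta$. Its points are positive and have coordinate sum at least $\|\bar\vartheta\|_1\ge1.05$. The vectors $\vartheta+2h$ lie within $O(1/K)$ of this arc, so they are feasible for large $K$.

**Step 5.** Use $n-1$ further rounds, the last of which is round $T$. Player $j$ receives zero losses for $n-1-j$ rounds, followed by $g_1e_1,\dots,g_je_1$. In round $T+1$ she is at position $j+1$, as the cycle requires. These losses are independent of $\lambda$, and $|g_t|\le1.28a\le0.1$.

All the losses are Lipschitz on $(0,1]$ and so extend to $[0,1]$. Before Step 5, all players use the same strategy, so the ring-game losses vanish. During Step 5, each $x_{j,1}$ is within $0.01$ of $0.9$, so these losses have norm at most $0.016$. $\square$

## C Proof of Lemma 4.3

Write $\Delta(y)=y_1-y_2$. We have $F^t=c_t(x_2^t,-x_1^t)$, so $\Delta(F^t)=c_t$ and $\langle\mathbf 1,F^t\rangle=-c_td_t$. The formula for $\Pi$ gives two facts.

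(a) If $\langle\mathbf 1,y\rangle\le1$ and $0\le\Delta(y)<1$, then $\Pi(y)$ is the point of the simplex with the same $\Delta$.

(b) If $\Delta(y)\ge1$ and $y_2\le0$, then $\Pi(y)$ is a multiple of $e_1$. Given $\Delta(y)\ge1$, the condition $y_2\le0$ is automatic when $\langle\mathbf 1,y\rangle\le1$.

These facts give the formula for $t=1$. We continue by induction.

For SOGRM⁺, $z^{t+1}=\Pi(y)$ with $y=z^t+\eta(2F^t-F^{t-1})$. Thus $\Delta(y)=\Delta(z^t)+\eta(2c_t-c_{t-1})\ge\Delta(z^t)$. If $d_t<1$, then $z^t$ lies in the simplex, and $\langle\mathbf 1,y\rangle\le1$ because $2c_td_t\ge c_{t-1}d_{t-1}$. So (a) or (b) applies. If $d_t=1$, then $y_2\le\eta(c_{t-1}-2c_t)\le0$, so (b) applies. In both cases $d_{t+1}=\min\{1,d_t+\eta(2c_t-c_{t-1})\}$, which gives the formula.

For SPRM⁺, adding $\eta F^t$ increases neither the coordinate sum nor the second coordinate. By (a) and (b), $\theta^t$ lies in the simplex with $\Delta(\theta^t)=\eta\sum_{k=1}^{t-1}c_k$ until this quantity reaches 1. From then on it is a multiple of $e_1$. Applying (a) or (b) to $\theta^t+\eta F^{t-1}$ gives the formula. $\square$

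## D Proof of Theorem 5.2

**The game.** We use a perturbed rock–paper–scissors game, with a third player who pushes the first two away from equilibrium. Identify the plane of zero-sum vectors in $\mathbb R^3$ isometrically with $\mathbb C$. Let $w(\cdot)$ be the orthogonal projection onto it. On the simplex, $|w|\le\sqrt{2/3}$, and the simplex contains the disc of radius $1/\sqrt6$ around its center.

Let $\kappa=1/(\varrho-4\mathrm i)$. Then $\operatorname{Re}\kappa=\varrho|\kappa|^2$ and $\frac15\le|\kappa|\le\frac14$. Players 1 and 2 have three actions. Player 3 has two actions and plays the second with probability $y$. The losses are

$$\ell_1=-\kappa w(x_2)-\frac y4,\qquad\ell_2=-\kappa w(x_1)-\frac y4,\qquad\ell_3=(0,1).$$

We have $L\le\frac14+\frac{\sqrt2}4$ and $\|\ell_1\|_1,\|\ell_2\|_1\le\frac{\sqrt3}2$, so the game is normalized.

**The weak MVI.** Let $x^*$ be the NE in which players 1 and 2 are uniform and $y=0$. Put $G_1=-\kappa w(x_2)$ and $G_2=-\kappa w(x_1)$. Then

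$$\sum_{i=1}^2\langle G_i,w(x_i)\rangle=-2\operatorname{Re}\kappa\,\langle w(x_1),w(x_2)\rangle\ge-\varrho\sum_{i=1}^2|G_i|^2.$$

For $\zeta\in\mathcal N(x)$, we have $\|\ell_i+\zeta_i\|_2^2\ge|G_i|^2+2\langle G_i,\zeta_i-\frac y4\rangle$. Player 3 contributes at least $y$ to $\langle\ell+\zeta,x-x^*\rangle$. Hence

$$\langle\ell+\zeta,x-x^*\rangle+\varrho\|\ell+\zeta\|_2^2\ge y+\sum_{i=1}^2\Big\langle\zeta_i-\frac y4,\ x_i-(x_i^*-2\varrho G_i)\Big\rangle.$$

For small $\varrho$, the point $x_i^*-2\varrho G_i$ lies in the simplex and within distance 1 of $x_i$. The terms containing $\zeta_i$ are then nonnegative, and the right-hand side is at least $y/2\ge0$.

**The dynamics.** Players 1 and 2 have identical trajectories, and we follow one of them. All implied constants are absolute. By Lemma 4.3, $y_t=\frac12[1-t\eta]_+$. This first vanishes at $\tau=\lceil1/\eta\rceil$, and $\eta\sum_ty_t=\frac14+O(\eta)$.

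Since $F^t$ is bounded and $\Pi$ is nonexpansive, Eq. (2) shows that $\theta^t$, $\theta^{t+1}$ and $z^{t+1}$ are within $O(\eta)$ of $z^t$. Thus $x^{t+1}-x^t=O(\eta)$ as well. Set

$$w_t=w(z^t),\qquad\hat w_t=w(\theta^t),\qquad s_t=\|z^t\|_1\ge1,\qquad f_t=\eta\,w(F^t)=\eta\Big(\frac{\kappa w_t}{s_t}+\frac{y_t}4\Big).$$

Call round $t$ *central* if $|w(x^t)|\le\frac1{10}$. In a central round, $z^t$, $\theta^{t+1}$ and $z^{t+1}$ are positive for small $\eta$. The projections that produce them therefore only add multiples of $\mathbf 1$. For both algorithms and central $t\ge1$,

$$w_t=\hat w_t+f_{t-1},\qquad\hat w_{t+1}=\hat w_t+f_t,\qquad w_{t+1}=\hat w_{t+1}+f_t.\tag{8}$$

Let $S_t=\langle\mathbf 1,\theta^t\rangle$ and $\nu_t=\eta\langle\mathbf 1,F^t\rangle=3\eta\langle\ell^t,x^t\rangle$. In a central round, $\nu_t\le\frac3{40}\eta y_t$. Also, $S_{t+1}=\max\{S_t,1-\nu_{t-1}\}+\nu_t$ for SOGRM⁺, and $S_{t+1}=\max\{S_t+\nu_t,1\}$ for SPRM⁺. In both cases, $\max\{S_t,1+\sup_k|\nu_k|\}$ increases by at most $[\nu_t]_+$. Over any stretch of central rounds $t_0,\dots,t_1$, we obtain

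$$s_{t_1}\le s_{t_0}+\frac3{40}\eta\sum_{t=t_0}^{t_1}y_t+O(\eta).\tag{9}$$

**Up to round $\tau$.** We have $w_0=\hat w_1=0$ and $w_1=f_0$. If $t\le\tau$ and $|w_k|\le\frac1{10}$ for all $k<t$, then Eq. (8) gives

$$\Big|w_t-\frac\eta4\sum_{k<t}y_k\Big|\le\frac1{40}+O(\eta).$$

Hence $|w_t|\le\frac1{16}+\frac1{40}+O(\eta)<\frac1{10}$. By induction, all rounds up to $\tau$ are central. Moreover, $|w_\tau|\ge\frac1{16}-\frac1{40}-O(\eta)$, and Eq. (9) gives $s_\tau\le1.02+O(\eta)$. Thus $|w(x^\tau)|\ge\frac1{30}$.

**After round $\tau$.** Suppose $|w(x^{t_1})|<\frac1{40}$ for some $t_1>\tau$. Let $t_0\ge\tau$ be the last earlier round with $|w(x^{t_0})|\ge\frac1{30}$. All rounds from $t_0$ to $t_1$ are central and have $y_t=0$.

Let $E_t=|\hat w_t|^2-|f_{t-1}|^2$ and $h_t=\eta/s_t\le2\varrho$. In these rounds, Eq. (8) gives

$$E_{t+1}-E_t=2\langle f_t,w_t\rangle-|f_t|^2+|f_t-f_{t-1}|^2\ge h_t(2\varrho-h_t)|\kappa w_t|^2\ge0.$$

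Hence $|w_{t_1}|\ge|w_{t_0}|-O(\eta)$. By Eq. (9), $s_{t_1}\le s_{t_0}+O(\eta)$. Together these give $|w(x^{t_1})|\ge\frac1{30}-O(\eta)$, a contradiction for small $\varrho$.

**The residual.** For $t<\tau$, player 3 is fully mixed, so $r^{tan}(x^t)\ge1/\sqrt2$. For $t\ge\tau$, we have $|\ell_1|=|\kappa w(x^t)|\ge\frac1{200}$. The strategy $x_1'=x_1^*-\ell_1/(\sqrt6|\ell_1|)$ satisfies

$$\langle\ell_1,x_1^t-x_1'\rangle=\frac{|\ell_1|}{\sqrt6}-\varrho|\ell_1|^2\ge\frac{|\ell_1|}3\ge\frac1{600}.$$

By Eq. (1), $r^{tan}(x^t)\ge1/(600\sqrt2)>10^{-3}$. $\square$
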